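# Level set and density estimation on manifolds with boundary and singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the level sets $L_f(\lambda)$ of a density $f$ supported on an unknown $d$-dimensional set $M\subset\mathbb R^D$. Cholaquidis, Fraiman and Moreno proved a.s. consistency for the set, for its boundary and in measure, when $M$ is a $\mathcal C^2$ manifold, $f$ is $\mathcal C^4$, the level is nondegenerate and $L_f(\lambda)$ avoids $\partial M$. We introduce two estimators. The first, a local median of kernel estimates, gives the three conclusions for $\mathcal C^1$ manifolds and continuous densities, with no restriction at $\partial M$. Under the original smoothness it gives them at every level. The second attains the minimax Hausdorff rate on finite unions of smooth manifolds with boundary, which may cross or touch in any way along sets of volume zero. Finally, we prove that no estimator is consistent on all Lipschitz manifolds, or on all unions of two $\mathcal C^\infty$ manifolds if overlaps of positive volume are allowed.

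## 1. Introduction

Many data sets lie on curved sets of low dimension: directions, shapes and covariance matrices are familiar cases. The support is usually modelled as a smooth closed manifold. Yet truncation creates edges, and a mixture of populations creates pieces that cross or touch. At such places a kernel estimator converges to the wrong value. Its limit is $f/2$ on a smooth edge and $2f$ at a crossing, so its level sets acquire false boundaries and false clusters.

In Euclidean space the estimation of $L_f(\lambda)=\{f\ge\lambda\}$ is well understood; see [13, 19, 20, 21]. Rates have been obtained on unknown closed manifolds of positive reach [16] and on known Riemannian manifolds [8]. Our starting point is the main theorem of Cholaquidis, Fraiman and Moreno [12, Theorem 5.1]. There $M$ is a compact $\mathcal C^2$ manifold with $\mathcal C^2$ boundary, $f$ is $\mathcal C^4$, $\lambda$ is not a local extreme value of $f$, and the level set stays away from $\partial M$. The plug-in set and its boundary then converge a.s. in Hausdorff distance, and the set converges in measure if $\nabla f\neq0$ on $\{f=\lambda\}$. For level sets meeting $\partial M$, only Hausdorff convergence of the set is obtained [12, Theorem 5.2].

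We keep the problem of [12]: the sample is iid, $d$ is known and $M$ is not. We improve the theorem in three ways.

1. The three conclusions hold for continuous $f$ on $\mathcal C^1$ manifolds, and on many singular sets, wherever the level set lies (Theorem 5.1). With the smoothness assumed in [12], no condition on $\lambda$ is needed (Theorem 5.2).
2. If $f$ is Hölder of order $s\ge1$ and crosses the level transversally, the set and its boundary are estimated within $M$ at the optimal rate $(\log n/n)^{s/(2s+d)}$. This holds on unions of manifolds with boundary, with no assumption on the angles or orders of contact. If the support must be reconstructed too, the minimax rate has the additional term $(\log n/n)^{1/d}$ (Theorem 5.3).
3. For no estimator can $\mathcal C^1$ be weakened to Lipschitz, or can the manifolds be allowed to overlap arbitrarily in positive volume (Theorem 6.1).

The positive results rest on density estimates that are uniform up to the singularities. On closed manifolds, uniform rates are given in [4, 22]. Berenfeld and Hoffmann [5] obtain pointwise minimax rates under a lower bound on the reach, and show that this bound cannot simply be dropped. A smooth boundary is corrected for in [6], and known singular domains are treated in [7]. Kernel estimators on stratified or rectifiable sets are studied in [9, 11, 17], without uniform consistency at the singularities. The geometry of manifolds with boundary and of intersecting manifolds is estimated in [1, 2].

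The closest work on singular supports is that of Boricaud and Buet [9]. They exclude tangential contact, observing that a kernel estimator there returns a multiple of the true density. Our main step is to show that, on suitable thin tubes, this multiple is an integer up to an error of the minimax order. Continuity of $f$ then identifies the integer. For densities bounded below, the pieces need to be separated near just one point of each connected component.

## 2. Roadmap

Section 3 describes the supports we consider. Section 4 defines the two density estimators and states their uniform convergence. Section 5 contains the level set theorems, and Section 6 the impossibility result. The proofs are collected in the appendix.

## 3. Notation and geometric framework

Let $1\le d<D$. We write $B(x,r)$ for a closed Euclidean ball, $\sigma_d$ for the volume of the unit ball of $\mathbb R^d$, and $\omega$ for $d$-dimensional Hausdorff measure. The sample $\mathcal X_n=\{X_1,\dots,X_n\}$ has law $P$ and empirical measure $P_n$. The support $M$ of $P$ is compact, $\omega(M)<\infty$, and $P$ has a continuous density $f$ with respect to $\omega|_M$.

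For a function $g$ let $L_g(\lambda)=\{x\in M:g(x)\ge\lambda\}$. Boundaries of level sets are relative to $M$, while $\partial M$ is the boundary of a manifold. The distance in measure is $d_\omega(E,F)=\omega(E\triangle F)$. The Hausdorff distance $d_H$ is Euclidean, with $d_H(\emptyset,\emptyset)=0$ and $d_H(\emptyset,E)=\infty$ for $E\ne\emptyset$. On a compact $\mathcal C^1$ manifold it is locally equivalent to the geodesic version used in [12].

Put
$$\theta_t(x)=\frac{\omega(M\cap B(x,t))}{\sigma_dt^d},\qquad N(t,\epsilon)=\{x\in M:|\theta_t(x)-1|>\epsilon\}.$$
If $M$ is rectifiable, then $\theta_t\to1$ a.e. as $t\to0$ [18, Theorem 16.2], so $\omega(N(t,\epsilon))\to0$. Our first condition asks for a speed in this convergence, which may be arbitrarily slow.

**Definition 3.1.** Let $\gamma$ be a positive function with $\gamma(t)\to0$ as $t\to0$. The set $M$ is *$\gamma$-regular* if $\omega(N(t,\epsilon))=o(\gamma(t))$ for every $\epsilon>0$. It is *polynomially regular* if, for some $a\in(0,1)$ and all small $t$,
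$$\omega(N(t,t^a))\le t^a\quad\text{and}\quad\inf_{x\in M}\omega(M\cap B(x,t))\ge t^{1/a}.$$

For optimal rates we need smoothness. Let $\|g\|_\beta$ be the usual Hölder norm, which bounds the derivatives of order less than $\beta$ and the Hölder seminorm of the highest ones. Fix $s>0$ and a positive integer $A$, and set
$$\alpha=\max\{s,\,1+s/2\}.$$
An *$A$-graph* is a rigid image of $\{(u,g(u)):u\in\mathbb R^d\}$, where $g:\mathbb R^d\to\mathbb R^{D-d}$ and $\|g\|_\alpha\le A$.

**Definition 3.2.** A nonempty compact set $S$ is a *sheet* if for every $y\in S$ there is an $A$-graph $\Sigma\supset S\cap B(y,1/A)$ with the following property. For all $y'\in S\cap B(y,1/A)$ and $0<r\le1/A$, some $z\in\Sigma\cap B(y',r)$ satisfies $\Sigma\cap B(z,r/A)\subset S$.

This is an interior corkscrew condition. It allows corners and Lipschitz edges.

**Definition 3.3.** The class $\mathcal P_s(A)$ consists of the laws $P=(M,f)$ such that:

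- (a) $M$ is a union of at most $A$ sheets whose pairwise intersections are $\omega$-null.
- (b) $f$ has an extension to $\mathbb R^D$, also written $f$, with $\|f\|_s\le A$.
- (c) Every $x\in M$ lies in a connected subset of $M$ that contains an anchor and on which $f\ge f(x)/A$. An *anchor* is a point $y\in M$ such that $B(y,1/A)$ meets only one sheet.

We regard the sheets and the extension as part of $P$. The classes increase with $A$. Condition (c) is automatic for a single sheet, and then $f$ may vanish. If $\max_Mf\le A\min_Mf$, it asks for one anchor in each component. Thus no bound on the reach is imposed. Two sheets may run arbitrarily close together, or touch to infinite order along a null Cantor set.

**Proposition 1.** *In this statement, manifolds are compact, embedded, $d$-dimensional, and may have a boundary.*

1. *A $\mathcal C^1$ manifold is $\gamma$-regular for $\gamma(t)=1/\log(1/t)$. A $\mathcal C^2$ manifold is polynomially regular.*
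2. *Let $M$ be a finite union of $\mathcal C^{\lceil\alpha\rceil}$ manifolds with $\omega$-null pairwise intersections, and let $f$ have an extension with $\|f\|_s<\infty$. If $f>0$ on $M$, or if there is only one manifold, then $P\in\mathcal P_s(A)$ for some $A$.*

A $\mathcal C^2$ function on a $\mathcal C^2$ manifold extends to $\mathbb R^D$ by a partition of unity. So every law considered in [12] has polynomially regular support and belongs to some $\mathcal P_2(A)$.

## 4. Density estimation

Small values of $f$ play no role at a positive level. For $b>0$ we therefore use the error
$$e_b(g)=\sup_{x\in M}\big|\max\{g(x),b\}-\max\{f(x),b\}\big|.$$
If $f\ge2b$ on $M$ and $e_b(g)<b$, this is the usual uniform error.

Our first estimator is a running median. Let $\hat f_{n,h}(x)=P_n(B(x,h))/(\sigma_dh^d)$, and define
$$\tilde f_n(x)=\operatorname{median}\big\{\hat f_{n,h}(X_i):X_i\text{ is one of the }k\text{ sample points nearest to }x\big\}.$$
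Ties in distance are broken by index, and the median is the $\lceil k/2\rceil$-th smallest value. We take $k$ so large that the points where $\hat f_{n,h}$ is biased never form a majority.

**Theorem 4.1.**

1. *Let $M$ be $\gamma$-regular. Suppose that $h\to0$, $nh^d/\log n\to\infty$, $k/n\to0$, $k/\log n\to\infty$ and $n\gamma(h)=O(k)$. Then $\sup_M|\tilde f_n-f|\to0$ a.s.*
2. *Let $M$ be polynomially regular and $f$ Hölder continuous. Take $h=n^{-1/(2d)}$ and $k=\lceil n/\log n\rceil$. Then there is $c>0$ such that, a.s., $e_b(\tilde f_n)=O((\log n)^{-c})$ for every $b>0$.*

The tuning in part 2 satisfies part 1 with $\gamma(t)=1/\log(1/t)$. It therefore works for every $\mathcal C^1$ manifold.

Our second estimator is of minimum distance type, in the spirit of Yatracos [23]. Let $\mathcal T$ be the class of sets $\{p_1\le0\}\cap\{p_2\le0\}$, where $p_1,p_2$ are polynomials on $\mathbb R^D$ of degree at most $2\lceil\alpha\rceil$. It contains the balls and has finite VC dimension $V$. Put
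$$\Delta(Q,Q')=\sup_{T\in\mathcal T}\big|\sqrt{Q(T)}-\sqrt{Q'(T)}\big|,\qquad\eta_n=2\sqrt{(V+3)\log n/n}.$$

We use the relative deviation inequalities of Vapnik and Chervonenkis (see [10, Section 5.1]). For any law, each of
$$\sup_{T\in\mathcal T}\frac{P(T)-P_n(T)}{\sqrt{P(T)}}\quad\text{and}\quad\sup_{T\in\mathcal T}\frac{P_n(T)-P(T)}{\sqrt{P_n(T)}}$$
exceeds $t$ with probability at most $4(2n+1)^Ve^{-nt^2/4}$. Hence, for $n$ large in terms of $V$,
$$\mathbb P\big(\Delta(P_n,P)>\eta_n\big)\le n^{-2}.\tag{4.1}$$

Let $x^\sharp$ be $x$ rounded to the lattice $n^{-3}\mathbb Z^D$, and let $Q^\sharp$ be the image of $Q$ under rounding. Take the smallest $A$ for which some $Q\in\mathcal P_s(A)$ satisfies
$$\Delta(P_n^\sharp,Q^\sharp)\le\eta_n,\tag{4.2}$$
and choose one such $Q=(\hat M,\hat g)$. If there is none, choose a fixed law. The choice depends only on the rounded sample, which takes countably many values, so it is measurable. Define
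$$f_n^*(x)=\hat g(x)\,\mathbf 1\{\operatorname{dist}(x,\hat M)\le1/\log n\},$$
and write
$$\varepsilon_n=\Big(\frac{\log n}{n}\Big)^{s/(2s+d)},\qquad\delta_n=\Big(\frac{\log n}{n}\Big)^{1/d}.$$

The following deterministic statement is the main step.

**Proposition 2.** *For every $b>0$ there are $C,n_0$, depending only on $s,d,D,A,b$, with the following property. Let $n\ge n_0$, and let $P=(M,f)$ and $P'=(M',f')$ in $\mathcal P_s(A)$ satisfy $\Delta(P^\sharp,P'^\sharp)\le2\eta_n$. Then, at every $x\in M$ with $f(x)\ge b$,*
$$\operatorname{dist}(x,M')\le C\delta_n\quad\text{and}\quad|f(x)-f'(x)|\le C\varepsilon_n.$$

**Theorem 4.2.** *For every $A$ and $b>0$ there are $C,n_0$ such that, for $n\ge n_0$,*
$$\sup_{P\in\mathcal P_s(A)}\mathbb P\big(e_b(f_n^*)>C\varepsilon_n\big)\le n^{-2}.$$

**Remark 1.** The rate $\varepsilon_n$ is the classical minimax uniform rate on a known cube of $\mathbb R^d$. Unknown edges, crossings and tangencies thus leave it unchanged. The estimator $f_n^*$ uses $s$ but not $A$. Unlike $\tilde f_n$, it does not come with an efficient algorithm.

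## 5. Level set estimation

As in [12], the plug-in set is the part of $M$ where a function computed from the data reaches the level. We also give versions that do not involve $M$. The first result contains the conclusions of Theorems 5.1 and 5.2 of [12], with $\tilde f_n$ in place of the kernel estimator.

**Theorem 5.1.** *Assume the hypotheses of Theorem 4.1(1), and let $\lambda>0$. With probability one:*

1. *If $M$ is locally connected and each point of $\{f=\lambda\}$ is a limit of points of $\{f>\lambda\}$ and of points of $\{f<\lambda\}$, then $d_H(\partial L_{\tilde f_n}(\lambda),\partial L_f(\lambda))\to0$.*
2. *If each point of $\{f=\lambda\}$ is a limit of points of $\{f>\lambda\}$, then both $L_{\tilde f_n}(\lambda)$ and $\{X_i:\tilde f_n(X_i)\ge\lambda\}$ converge to $L_f(\lambda)$ in Hausdorff distance.*
3. *If $\omega\{f=\lambda\}=0$, then $d_\omega(L_{\tilde f_n}(\lambda),L_f(\lambda))\to0$.*

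When a rate is available, the conditions on $\lambda$ can be removed by lowering the threshold. Such offsets were used by Rigollet and Vert [20] for the distance in measure.

**Theorem 5.2.** *Let $g_n=\tilde f_n$ under the hypotheses of Theorem 4.1(2), or let $g_n=f_n^*$ with $P$ in some $\mathcal P_s(A)$. Put $t_n=1/\log\log n$. With probability one, for all $\lambda>0$,*
$$d_H\big(L_{g_n}(\lambda-t_n),L_f(\lambda)\big)\to0,\qquad d_\omega\big(L_{g_n}(\lambda-t_n),L_f(\lambda)\big)\to0.$$
*If $M$ is locally connected, then also $d_H(\partial L_{g_n}(\lambda-t_n),\partial L_f(\lambda))\to0$.*

This applies to every $M$ and $f$ in [12]. It covers plateaus, critical levels and level sets that meet $\partial M$.

For rates, $f$ must cross the level at a definite speed. Let $\mathcal P_s(A,\lambda)$ be the set of laws in $\mathcal P_s(A)$ that satisfy:

**(T)** If $0<t\le1/A$, $x\in M$ and $|f(x)-\lambda|\le t$, then $M\cap B(x,At)$ has a connected subset on which $f$ takes a value above $\lambda+t$ and a value below $\lambda-t$.

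For the unions in Proposition 1, (T) holds with some $A$ if $f$ is $\mathcal C^1$ and $\lambda$ is a regular value of $f$ on each manifold and on its boundary. Indeed, near $\{f=\lambda\}$ one can then use $f$ as one coordinate of a chart and move along that coordinate.

**Theorem 5.3.** *Let $s\ge1$ and $\lambda>0$. There are $C,c,n_0>0$, depending only on $s,d,D,A,\lambda$, such that the following hold for $n\ge n_0$.*

1. *For every $P\in\mathcal P_s(A,\lambda)$, with probability at least $1-n^{-2}$,*
$$d_H\big(L_{f_n^*}(\lambda),L_f(\lambda)\big)+d_H\big(\partial L_{f_n^*}(\lambda),\partial L_f(\lambda)\big)\le C\varepsilon_n,$$
*and $d_\omega(L_{f_n^*}(\lambda),L_f(\lambda))\le\omega\{x\in M:|f(x)-\lambda|\le C\varepsilon_n\}$.*
2. *Apply the rule (4.2) to the classes $\mathcal P_s(\cdot,\lambda)$. Let $\hat L=\{x\in\hat M:\hat g(x)\ge\lambda\}$, with boundary $\partial\hat L$ relative to $\hat M$. For every $P\in\mathcal P_s(A,\lambda)$, with probability at least $1-n^{-2}$,*
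$$d_H\big(\hat L,L_f(\lambda)\big)+d_H\big(\partial\hat L,\partial L_f(\lambda)\big)\le C(\varepsilon_n+\delta_n).$$
3. *Let $d\ge2$ and let $A$ be large enough. For every estimator of $L_f(\lambda)$, or of $\partial L_f(\lambda)$, there is $P\in\mathcal P_s(A,\lambda)$ under which the Hausdorff error is at least $c(\varepsilon_n+\delta_n)$ with probability at least $1/2$. If the estimator is given $M$, the same holds with $c\varepsilon_n$.*

**Remark 2.** By the Borel–Cantelli lemma, the upper bounds are also a.s. rates. In the setting of [12], part 1 gives the rate $(\log n/n)^{2/(d+4)}$ under (T), whether or not the level set meets $\partial M$. The lower bound $\delta_n$ uses the rough edges permitted by Definition 3.2. Supports with $\mathcal C^2$ edges can be reconstructed faster [1].

## 6. Supports on which level sets cannot be estimated

Here an estimator is a sequence of Borel maps from samples to compact subsets of $\mathbb R^D$.

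**Theorem 6.1.** *Fix $\lambda>0$ and one of the following two kinds of support:*

- *(i) the graph of a Lipschitz function over a $d$-dimensional cube;*
- *(ii) the union of the graphs of two $\mathcal C^\infty$ functions over such a cube.*

*For every estimator $\hat L_n$ there is a law $P$ with support of that kind, whose density is the restriction of a positive $\mathcal C^\infty$ function and satisfies (T) for some $A$, such that $d_H(\hat L_n,L_f(\lambda))$ does not tend to $0$ in probability. The same holds for $\partial L_f(\lambda)$.*

The law $P$ does not depend on $n$. Case (i) shows that $\mathcal C^1$ manifolds cannot be replaced by Lipschitz ones in Theorem 5.1(2). Since Lipschitz graphs are rectifiable, it also shows that $o(\gamma(t))$ in Definition 3.1 cannot be replaced by $o(1)$, although any prescribed $\gamma\to0$ suffices. Case (ii) shows that without null intersections even consistency is lost.

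## Appendix

The letters $C,c$ denote positive constants that may change from line to line.

### Proof of Proposition 1

Extend the manifold $M$ slightly past its boundary. By compactness, for small $t$ and every $x\in M$, the part of the extension in $B(x,t)$ lies on the graph over $T_xM$ of a function $g$ with $g(0)=0$ and $\|\nabla g\|\le\kappa(t)$ on $B(0,t)$. Here $\kappa(t)\to0$, and $\kappa(t)=O(t)$ in the $\mathcal C^2$ case.

The graph over the ball of radius $t/\sqrt{1+\kappa(t)^2}$ is connected and lies in $B(x,t)$. If $B(x,t)$ misses $\partial M$, this graph therefore lies in $M$, and the area formula gives $|\theta_t(x)-1|\le C\kappa(t)^2$. The points within $t$ of $\partial M$ have volume $O(t)$. A finite atlas of half-space charts also gives a uniform interior cone condition, so $\omega(M\cap B(x,t))\ge ct^d$. Part 1 follows, with $a=1/(d+1)$.

For part 2, cover each manifold by finitely many graph charts and extend the graph functions by cutoffs. The Lebesgue number lemma and the cone condition show that each manifold is a sheet for large $A$. Condition (c) is trivial for one sheet. Otherwise, $M$ has finitely many components, each of positive volume. Each component thus contains a point lying in only one sheet. As sheets are closed, this point is an anchor for large $A$. Finally take $A\ge\max_Mf/\min_Mf$. ∎

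### Proof of Theorem 4.1

By (4.1) and the Borel–Cantelli lemma, a.s. for large $n$,
$$\sup_x\Big|\hat f_{n,h}(x)^{1/2}-\Big(\frac{P(B(x,h))}{\sigma_dh^d}\Big)^{1/2}\Big|\le C\Big(\frac{\log n}{nh^d}\Big)^{1/2}.$$
Let $\operatorname{osc}$ be the modulus of continuity of $f$. For $\epsilon\le1$ and $x\in M\setminus N(h,\epsilon)$ it follows that
$$|\hat f_{n,h}(x)-f(x)|\le C\Big(\epsilon+\operatorname{osc}(h)+\sqrt{\log n/(nh^d)}\Big).\tag{A.1}$$

Fix $\epsilon$ and put $p_n=P(N(h,\epsilon))$, so that $p_n=o(k/n)$. The probability that $N(h,\epsilon)$ contains at least $k/3$ sample points is at most $(3enp_n/k)^{k/3}\le e^{-k/3}$ for large $n$. This is summable. So a.s., for large $n$ and all $x$, the median $\tilde f_n(x)$ lies between two values $\hat f_{n,h}(X_i)$ at neighbours of $x$ outside $N(h,\epsilon)$. If $R_n(x)$ is the distance from $x$ to its $k$-th neighbour, (A.1) gives
$$|\tilde f_n(x)-f(x)|\le\operatorname{osc}(R_n(x))+C\Big(\epsilon+\operatorname{osc}(h)+\sqrt{\log n/(nh^d)}\Big).\tag{A.2}$$
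For any $r>0$, cover $M$ by finitely many balls of radius $r$ centred in $M$. Each has positive probability, so it eventually contains $k$ sample points. Hence $\sup_MR_n\to0$ a.s. Letting $\epsilon\to0$ along a sequence proves part 1.

For part 2, the same argument gives (A.2) with $\epsilon=h^a$, since $P(N(h,h^a))\le Ch^a=o(k/n)$. Let $r_n=(\log n)^{-a/2}$. For large $n$ and all $x$ with $f(x)\ge b/2$,
$$P(B(x,r_n))\ge(b/4)(\log n)^{-1/2}.$$
When $\Delta(P_n,P)\le\eta_n$, these balls contain at least $k$ sample points. So $R_n(x)\le r_n$, and (A.2) gives the rate at such $x$. Where $f(x)<b/2$, part 1 shows that eventually $\tilde f_n(x)<b$, uniformly in $x$. ∎

### Proof of Proposition 2

We need two lemmas. The first is a standard consequence of polynomial approximation.

**Lemma A.** *Let $h\le1$, and let $G$ be a vector-valued function on $B(0,h)\subset\mathbb R^d$ with $\|G\|_\beta\le L$. Put $w=\sup|G|$.*

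1. *Every ball in $B(0,h)$ of radius at least $ch$ contains a ball of radius $c'h$ on which $w\le C(|G(u)|+h^\beta)$.*
2. *If $\beta>1$, then $\sup\|\nabla G\|\le C(w+h^\beta)/h$.*

*The constants $c',C$ depend only on $c,\beta,L$ and the dimensions.*

*Proof.* Let $\pi$ be the Taylor polynomial of $G$ at $0$ of the largest degree below $\beta$. Then $|G-\pi|\le Ch^\beta$, and $\|\nabla G-\nabla\pi\|\le Ch^{\beta-1}$ if $\beta>1$. Let $B'$ be concentric with the given ball and have radius $ch/2$. Rescaling and the equivalence of norms on polynomials of bounded degree give
$$h\sup_{B(0,h)}\|\nabla\pi\|\le C\sup_{B(0,h)}|\pi|\le C\sup_{B'}|\pi|.$$
The first inequality proves part 2. If $u_0$ maximizes $|\pi|$ on $B'$, then $|\pi|\ge|\pi(u_0)|/2$ on $B(u_0,c'h)$ for small $c'$. This proves part 1. ∎

The next proof uses tubes around polynomial patches. They combine the slabs of [15] with the local polynomials of [3].

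**Lemma B.** *Let $P,P'$ be as in Proposition 2, with $n$ large. For every $x\in M$ there are integers $1\le m\le A$ and $0\le m'\le A$ such that*
$$|mf(x)-m'f'(x)|\le C\varepsilon_n.$$
*If $x$ is an anchor of $P$, one can take $m=1$.*

*Proof.* All constants, and the meaning of "$n$ large", depend only on $s,d,D,A$. Put $h=(\log n/n)^{1/(2s+d)}$, so that $\varepsilon_n=h^s$ and $\eta_n=Ch^{s+d/2}$. Rounding moves points by at most $\rho=\sqrt D\,n^{-3}$. Since $h^{\alpha+1}\ge n^{-2}$, we have $\rho\le h^{\alpha+1}$. Put $\beta=\min\{1,\alpha-1\}$, and note that $\beta+\alpha-1=s$.

*Step 1: coordinates.* List the sheets $S_j$ of $P$ and of $P'$ that meet $B(x,1/(2A))$, listing a common sheet twice. There are at most $2A$ of them. Let $S_1$ be a sheet of $P$ containing $x$. Choose $y_j\in S_j\cap B(x,1/(2A))$, with $y_1=x$, and let $\Sigma_j$ be the graph given by Definition 3.2 at $y_j$. Then $S_j\cap B(x,1/(2A))\subset\Sigma_j$.

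Write $\Sigma_j=\{F_j=0\}$, where $F_j(u,v)=v-g(u)$ in the coordinates defining $\Sigma_j$. In any orthonormal coordinates,
$$\|\nabla F_j\|_{\alpha-1}\le C,\qquad\nabla F_j\nabla F_j^\top\succeq I.$$
From now on use coordinates $(u,v)\in\mathbb R^d\times\mathbb R^{D-d}$ with origin $x$ and with $\{v=0\}$ tangent to $\Sigma_1$.

We claim that there are constants $r_0,r_1>0$ with the following property. If
$$|F_j(0)|\le r_1\quad\text{and}\quad\|\nabla_uF_j(0)\|\le1/2,\tag{A.3}$$
then, in the cylinder $\{|u|\le r_1,\ |v|\le r_0\}$, the set $\Sigma_j$ is the graph of a function $g_j$ satisfying
$$\|g_j\|_\alpha\le C,\qquad|v-g_j(u)|\le4|F_j(u,v)|.\tag{A.4}$$
Indeed, the singular values of $\nabla_vF_j(0)$ are at least $1/2$. Choose $r_0$ so that $\|\nabla_vF_j-\nabla_vF_j(0)\|\le1/4$ for $|u|,|v|\le r_0$. For small $r_1$ and $|u|\le r_1$, the map $v\mapsto v-\nabla_vF_j(0)^{-1}F_j(u,v)$ is a $1/2$-contraction of $\{|v|\le r_0\}$ into itself. Its fixed point $g_j(u)$ satisfies the second bound. The first follows from $\nabla g_j=-(\nabla_vF_j)^{-1}\nabla_uF_j$.

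The claim applies to $j=1$, with $g_1(0)=0$ and $\nabla g_1(0)=0$. Hence $\|\nabla g_1\|\le Ch^\beta$ on $B(0,h)$.

Whenever (A.3) holds and $|g_j|\le h$ on $B(0,h)$, put $\Omega_j=\{u\in B(0,h):(u,g_j(u))\in S_j\}$. For any ball $B(u_0,r)\subset B(0,h)$,
$$B(u_0,r/2)\cap\Omega_j\ne\emptyset\ \Longrightarrow\ B(u_0,r)\cap\Omega_j\text{ contains a ball of radius }cr.\tag{A.5}$$
To see this, apply Definition 3.2 with radius $r/4$ at a point of $S_j$ above $B(u_0,r/2)$. The resulting point $z$ lies in the cylinder, so $z=(u',g_j(u'))$ with $|u'-u_0|\le3r/4$. Since $g_j$ is $C$-Lipschitz, $B(u',cr)\subset\Omega_j$.

As $0\in\Omega_1$, there is a ball $B_0\subset\Omega_1$ of radius $ch$.

*Step 2: separating near and far sheets.* Let $G_j(u)=F_j(u,g_1(u))$ and $w_j=\sup_{B(0,h)}|G_j|$. Then $\|G_j\|_\alpha\le C$. Apply Lemma A(1) to each $G_j$ in turn. This gives a ball $B_1\subset B_0$ of radius $ch$ such that
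$$w_j\le C_1(|G_j(u)|+h^\alpha)\quad\text{for all }u\in B_1\text{ and all }j.\tag{A.6}$$

Let $K\ge16$ be a large constant. The $2A+1$ intervals $(K^{2i-1}h^\alpha,K^{2i+1}h^\alpha)$, $1\le i\le2A+1$, are disjoint, so one of them contains no $w_j$. For that $i$ put $w=K^{2i}h^\alpha$. Each sheet is then either *near*, meaning $w_j\le w/K$, or *far*, meaning $w_j\ge Kw$. The sheet $S_1$ is near.

Let $p$ be the Taylor polynomial of $g_1$ at $0$. For large $K$, we have $|g_1-p|\le Ch^\alpha\le w/4$ on $B(0,h)$. For a ball $B\subset B(0,h)$ define
$$T(B,t)=\{(u,v):u\in B,\ |v-p(u)|\le t\}\in\mathcal T.$$
Since $\alpha>1$, these tubes lie in $B(x,2h)$ when $t\le2w$ and $n$ is large.

If $S_j$ is far and $(u,v)\in T(B_1,2w)$, then $|v-g_1(u)|\le3w$, and (A.6) gives
$$|F_j(u,v)|\ge Kw/C_1-h^\alpha-3Cw.$$
The constants here do not depend on $K$. Fix $K$ so that the right side is positive. Then far sheets miss $T(B_1,2w)$. From now on constants may depend on $K$; in particular $w\le Ch^\alpha$.

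If $S_j$ is near, then $|F_j(0)|\le Ch^\alpha$, and Lemma A(2) gives
$$\|\nabla_uF_j(0)\|=\|\nabla G_j(0)\|\le Ch^{\alpha-1}.$$
So (A.3) holds for large $n$. By (A.4) and Lemma A(2), on $B(0,h)$,
$$|g_j-g_1|\le4w/K\le w/4,\qquad\|\nabla g_j-\nabla g_1\|\le Ch^{\alpha-1}.$$
In particular $|g_j-p|\le w/2$. The area elements $J_j=\det(I+\nabla g_j^\top\nabla g_j)^{1/2}$ satisfy
$$|J_j-J_1|\le C(\|\nabla g_j\|+\|\nabla g_1\|)\,\|\nabla g_j-\nabla g_1\|\le Ch^{\beta+\alpha-1}=Ch^s.\tag{A.7}$$
Also, because $\alpha\min\{s,1\}\ge s$,
$$|f(u,g_j(u))-f(u,g_1(u))|\le Ch^s,\tag{A.8}$$
and likewise for $f'$.

*Step 3: avoiding the edges.* Apply (A.5) to each near sheet in turn. We obtain a ball $B_2\subset B_1$ of radius $ch$ which, for each near sheet, is either contained in $\Omega_j$ or disjoint from it. Call the sheet *present* in the first case. The sheets meeting $T(B_2,2w)$ are exactly the present ones, and each meets it in the full graph of $g_j$ over $B_2$.

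Let $m$ and $m'$ count the present sheets of $P$ and of $P'$. As $S_1$ is present, $m\ge1$. If $x$ is an anchor, then $m=1$, because the tube lies in $B(x,1/A)$.

*Step 4: comparing masses.* Let $H(u)=(mf-m'f')(u,g_1(u))$. Since $\alpha\ge\max\{s,1\}$, we have $\|H\|_s\le C$. By Lemma A(1), there is a ball $B_3\subset B_2$ of radius $ch$ on which
$$|H(0)|\le C(|H(u)|+h^s).\tag{A.9}$$
Let $B$ be the concentric ball of half the radius, and put $T=T(B,w)$. The sheets of $P$ have null intersections. So the area formula, (A.7) and (A.8) give
$$P(T)=\sum_{\text{present sheets of }P}\int_Bf(u,g_j(u))J_j(u)\,du=m\int_Bf(u,g_1(u))J_1(u)\,du+O(h^{s+d}).$$
The same holds for $P'$, with $m'$ and $f'$.

Rounding does not affect these estimates. Suppose that $y=(u,v)\in M\cup M'$ and that exactly one of $y,y^\sharp$ lies in $T$. Then $y\in T(B_3,2w)$, so $y$ is on a present sheet and $|v-p(u)|\le w/2$. Since $\rho=o(w)$, both $y$ and $y^\sharp$ satisfy the second inequality defining $T$. Hence $u$ is within $\rho$ of $\partial B$. Such points have mass at most $C\rho h^{d-1}\le Ch^{s+d}$ under either law.

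Finally, $P^\sharp(T)$ and $P'^\sharp(T)$ are at most $Ch^d$. Therefore
$$|P^\sharp(T)-P'^\sharp(T)|\le C\eta_nh^{d/2}\le Ch^{s+d}.$$
It follows that $|\int_BHJ_1\,du|\le Ch^{s+d}$. Since $J_1\ge1$ and $B$ has volume $ch^d$, the mean value theorem gives $u\in B$ with $|H(u)|\le Ch^s$. Now (A.9) proves the lemma. ∎

We return to Proposition 2. Let $x\in M$ with $f(x)\ge b$. Definition 3.2 and the Hölder continuity of $f$ give $P(B(x,r))\ge cr^d$ for small $r$. Take $r=C_2\delta_n$. If $B(x,3r)$ missed $M'$, then $P^\sharp(B(x,2r))\ge cr^d$ and $P'^\sharp(B(x,2r))=0$. This would give $cr^d\le4\eta_n^2$, which fails for large $C_2$. So some $x'\in M'$ satisfies $|x-x'|\le C\delta_n$.

Let $\mathcal R=\{i/j:1\le i,j\le A\}$. Its distinct elements are at least $A^{-2}$ apart. Let $\Gamma$ be the connected set given by (c), so that $f\ge b/A$ on $\Gamma$. For large $n$, at each point of $\Gamma$, Lemma B forces $m'\ge1$ and shows that $f'/f$ is within $C\varepsilon_n$ of $\mathcal R$.

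The function $f'/f$ is continuous on $\Gamma$. The nearest element $q\in\mathcal R$ is therefore constant on $\Gamma$. At the anchor it equals $1/m'$. Thus
$$|f'(x)/f(x)-q|\le C\varepsilon_n,\qquad1/A\le q\le1.\tag{A.10}$$

In particular $f'(x')\ge b/(2A)$ for large $n$. Apply (A.10) at $x'$, exchanging $P$ and $P'$ and replacing $b$ by $b/(2A)$. This gives $f(x')/f'(x')\le1+C\varepsilon_n$. By Hölder continuity, $f(x)/f'(x)\le1+o(1)$, uniformly over the class. Hence $q>1-A^{-2}$ for large $n$. So $q=1$, and (A.10) completes the proof. ∎

### Proof of Theorem 4.2

Apply (4.1) to the rounded sample. With probability at least $1-n^{-2}$, the true law satisfies (4.2). On this event the selected $Q=(\hat M,\hat g)$ lies in $\mathcal P_s(A)$, and $\Delta(P^\sharp,Q^\sharp)\le2\eta_n$. We use Proposition 2 in both directions, with threshold $b/2$.

If $x\in M$ and $f(x)\ge b/2$, then $\operatorname{dist}(x,\hat M)\le C\delta_n\le1/\log n$. So $f_n^*(x)=\hat g(x)$, which is within $C\varepsilon_n$ of $f(x)$.

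If $f(x)<b/2$, then $f_n^*(x)\le b$. Otherwise some $x'\in\hat M$ within $1/\log n$ of $x$ would have $\hat g(x')\ge b-o(1)$. Proposition 2 would give $f(x')\ge b-o(1)$, and hence $f(x)\ge b-o(1)$, a contradiction. ∎

### Proof of Theorem 5.1

The argument is the usual one for plug-in sets [12, 13]. Since $M$ is compact, subsets $E_n$ converge to a closed set $E$ in Hausdorff distance if two conditions hold:

- every subsequential limit of points $x_n\in E_n$ lies in $E$;
- every neighbourhood of a point of $E$ eventually meets $E_n$.

Write $L=L_f(\lambda)$, $L_n=L_{\tilde f_n}(\lambda)$ and $e_n=\sup_M|\tilde f_n-f|$. Then $e_n\to0$ a.s., and
$$L_f(\lambda+e_n)\subset L_n\subset L_f(\lambda-e_n),\qquad(L_n\triangle L)\cup\partial L_n\subset\{|f-\lambda|\le e_n\}.$$
Part 3 follows at once, as does the first condition for part 2.

In part 2, each neighbourhood of a point of $L$ contains a nonempty open subset of $M$ on which $\inf f>\lambda$. This subset eventually lies in $L_n$ and contains a sample point. This gives the second condition for both $L_n$ and $L_n\cap\mathcal X_n$.

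In part 1 we have $\partial L=\{f=\lambda\}$, which gives the first condition. A connected neighbourhood of a point of $\partial L$ contains a point with $f>\lambda$ and one with $f<\lambda$. It eventually meets both $L_n$ and its complement, and hence it meets $\partial L_n$. ∎

### Proof of Theorem 5.2

If $e_b(g)\le e$ and $\tau-e>b$, then
$$L_f(\tau+e)\subset L_g(\tau)\subset L_f(\tau-e).\tag{A.11}$$
By Theorems 4.1 and 4.2, a.s. $e_b(g_n)=o(t_n)$ for all rational $b>0$. Fix such an outcome and any $\lambda>0$. Put $L=L_f(\lambda)$ and $L_n=L_{g_n}(\lambda-t_n)$. For large $n$, (A.11) gives
$$L\subset L_n\subset L_f(\lambda-2t_n).$$
The compact sets on the right decrease to $L$. This proves convergence in $d_H$ and in $d_\omega$.

Let $x$ be a subsequential limit of points of $\partial L_n$. The second inclusion gives $x\in L$, and the first gives $x\in\overline{M\setminus L}$. So $x\in\partial L$.

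Conversely, a connected neighbourhood of $x\in\partial L$ contains a point $y$ with $f(y)<\lambda$. Eventually $x\in L_n$ and $y\notin L_n$, so the neighbourhood meets $\partial L_n$. ∎

### Proof of Theorem 5.3

*Part 1.* Put $L=L_f(\lambda)$ and $L^*=L_{f_n^*}(\lambda)$. By Theorem 4.2 and (A.11), with the stated probability,
$$L_f(\lambda+t)\subset L^*\subset L_f(\lambda-t),\qquad t=C\varepsilon_n.$$
Every point $x$ of $(L\triangle L^*)\cup\partial L\cup\partial L^*$ then satisfies $|f(x)-\lambda|\le t$. This proves the bound in measure. The connected set given by (T) at $x$ contains a point of $L\cap L^*$ and a point outside $L\cup L^*$. It therefore meets $L$, $L^*$, $\partial L$ and $\partial L^*$, all within distance $At$ of $x$.

*Part 2.* As in the proof of Theorem 4.2, with probability at least $1-n^{-2}$ the selected $Q$ lies in $\mathcal P_s(A,\lambda)$ and Proposition 2 applies. Let $x\in L$. Since $\hat g$ is $C$-Lipschitz, there is $x'\in\hat M$ with
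$$|x-x'|\le C\delta_n,\qquad|\hat g(x')-f(x)|\le t:=C(\varepsilon_n+\delta_n).$$
If $\hat g(x')>\lambda+t$, then $x'\in\hat L$ and $x\notin\partial L$. Otherwise $|\hat g(x')-\lambda|\le t$, and (T) for $Q$ gives points of $\hat L$ and of $\partial\hat L$ within $At$ of $x'$. Exchanging $P$ and $Q$ gives the other half of each Hausdorff distance.

*Part 3.* Work in $\mathbb R^d\times\{0\}$, with the box $R=[-1,1]\times[0,\ell]^{d-1}$. Let $f_0(x)=\lambda(1+x_1/2)$, cut off smoothly away from the box. Let $h=(\log n/n)^{1/(2s+d)}$ and let $c_0>0$ be small. Choose $J\ge c/h$ points $z_j\in\{0\}\times[\ell/3,2\ell/3]^{d-1}$ at mutual distances at least $10\sqrt d\,h$. We use two families of laws $P_j$.

- *Bumps.* Take $M_j=R$ and $f_j=f_0+c_0h^s\phi((\cdot-z_j)/h)$. Here $\phi$ is smooth, $0\le\phi\le1$, $\phi=1$ on $B(0,1/2)$ and $\phi=0$ off $B(0,1)$.
- *Holes.* Take $f_j=f_0$, and let $M_j$ be $R$ minus the open axis-parallel cube with centre $z_j$ and half-side $r=c_0\delta_n$.

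In each family choose $\ell$ so that the total mass is one. This value does not depend on $j$, and it tends to $(2\lambda)^{-1/(d-1)}$.

Each $M_j$ is a union of boxes whose sides are bounded below, so it is a single sheet for large $A$. The norms $\|f_j\|_s$ are bounded. For the bumps, $\partial_1f_j\ge\lambda/4$ if $c_0$ is small, and segments parallel to the first axis give (T).

For the holes, let $|f_0(x)-\lambda|\le t$. Take the segment through $x$, parallel to the first axis, whose first coordinate ranges over $[-4t/\lambda,4t/\lambda]$. If it meets the hole, then $r\le|x_1|\le2t/\lambda$, and a translation by $2r$ along the second axis avoids the hole. So (T) holds again. Both families thus lie in $\mathcal P_s(A,\lambda)$.

Let $L_j$ be the level set of $P_j$, and let $i\ne j$. For the bumps, put $\tau=2c_0h^s/\lambda$, which is at most $h/2$ for small $c_0$. The point $z_j-\tau e_1$ lies in $\partial L_j$ and is at distance $\tau$ from $L_i$. For the holes, $z_i$ lies in $\partial L_j$ and is at distance $r$ from $M_i$. So the level sets, and also their boundaries, are separated in $d_H$ by at least $\tau$ in the first family and $r$ in the second.

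Let $P_0$ have density proportional to $f_0$ on $R$. For the bumps, the $\chi^2$ bound gives $\mathrm{KL}(P_j,P_0)\le Cc_0^2h^{2s+d}$. For the holes, $\mathrm{KL}(P_j,P_0)=\log(1+\lambda(2r)^d)\le Cr^d$. In both cases $n\,\mathrm{KL}(P_j,P_0)\le Cc_0^2\log n$, while $\log J\ge c\log n$. By Fano's inequality, every test of $j$ has maximal error probability at least
$$1-\frac{Cc_0^2\log n+\log2}{\log J}\ge\frac12$$
for small $c_0$ and large $n$. An estimate with error below half the separation identifies $j$. This gives the lower bounds $c\varepsilon_n$ and $c\delta_n$, and hence $c(\varepsilon_n+\delta_n)$. The bumps have a common support, so the first bound holds even when $M$ is known. ∎

### Proof of Theorem 6.1

We imitate a bump of the density by extra volume at a very fine scale, and do so infinitely often. Diagonal arguments of this kind are classical in the study of discernibility; see [14].

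By a dilation, take $\lambda=3/2$. We construct laws in the plane, with $d=1$. For the general case, multiply them by the uniform law on $[0,1]^{d-1}$ and embed in $\mathbb R^D$.

Suppose that $\hat L_n$ is consistent for all the laws in the statement, either for the level set or for its boundary. Let $\chi_n:\mathbb R^{2n}\to[0,1]$ be the conditional probability, given the planar coordinates of the sample, that $\hat L_n$ contains a point with first coordinate greater than $1/4$.

*Step 1: the laws.* Let $\zeta_0,\zeta_1,\dots$ be independent and uniform on $[-1,1]$, and put
$$W(u)=\sum_{i\ge0}\frac{\zeta_iu^i}{30\,i!},\qquad u\in[0,1].$$
Then $|W|,|W'|,|W''|\le1/10$. For distinct $u_1,\dots,u_n$, the vector $(W(u_i))_{i\le n}$ has a Lebesgue density. Indeed, given $(\zeta_i)_{i\ge n}$, it is an invertible affine image of $(\zeta_i)_{i<n}$.

Fix a smooth $\psi$ supported in $[0,1]$, with $0\le\psi\le1$, maximum $1$, and $\psi'\ne0$ wherever $0<\psi<1$. Write $\psi_I$ for its rescaling to an interval $I$. Put $I_0=[0,0.01]$, $I_*=[0.5,0.51]$ and $q_0=1+\psi_{I_0}$.

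We consider nonrandom functions $g$ vanishing outside $I_*$.

- In case (i), $g$ is $2$-Lipschitz and $M_g$ is the graph of $W+g$.
- In case (ii), $g$ is smooth with $|g'|\le1/10$, and $M_g$ is the union of the graphs of $W+g$ and $W-g$.

We also consider smooth functions $q$, possibly depending on $W$, with $1\le q\le5/2$. We require $q=1$ outside $I_0\cup I_*$ and wherever $g\ne0$. Let $P(g,q)$ be the law on $M_g$ with density $q(u)/Z$, where $Z$ is the normalizing constant.

This is the law of $(U,W(U)+\xi g(U))$, where $(U,\xi)\in[0,1]\times\{\pm1\}$ has density $w/Z$, and
$$\text{(i)}\quad w(u,1)=q\sqrt{1+(W'+g')^2},\qquad w(u,-1)=0;$$
$$\text{(ii)}\quad w(u,\pm1)=\tfrac12\big(1+\mathbf 1\{g\ne0\}\big)\,q\sqrt{1+(W'\pm g')^2}.$$
Here we used that $g'=0$ a.e. on $\{g=0\}$. The sum $\bar w=w(\cdot,1)+w(\cdot,-1)$ lies in $[1,3]$ a.e., and is at most $1.005$ outside $I_0\cup I_*$. Hence $1\le Z\le1.1$. The level set is $\{q\ge3Z/2\}$, with $3Z/2\in[1.5,1.65]$.

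*Step 2: weak convergence is enough.* Let $\Pi_n(g,q)$ be the average over $W$ of $P(g,q)^{\otimes n}$. Let $\Lambda_n$ be the law of $(U_i,W(U_i))_{i\le n}$, where the $U_i$ are independent, uniform and independent of $W$. It is absolutely continuous on $\mathbb R^{2n}$. For every Borel set $E$,
$$\Pi_n(g,q)(E)\le3^n\sum_{\xi\in\{\pm1\}^n}\Lambda_n(\Phi_\xi^{-1}E),\qquad\Phi_\xi\big((u_i,v_i)_i\big)=(u_i,v_i+\xi_ig(u_i))_i.$$
Each $\Phi_\xi$ preserves Lebesgue measure. So, for fixed $n$, the laws $\Pi_n(g,q)$ are uniformly absolutely continuous. They are also supported in one compact set.

By Lusin's theorem, $\chi_n$ can therefore be approximated by bounded continuous functions in $L^1(\Pi_n(g,q))$, uniformly in $(g,q)$. Consequently $\int\chi_n\,d\Pi$ is continuous under weak convergence within this family.

*Step 3: imitating a bump.* Start with $g_0=0$ and $n_0=1$. Suppose that $g_j$ and $n_j$ have been chosen, with $g_j$ vanishing outside $I_1\cup\dots\cup I_j$. Let $I=I_{j+1}$ have left endpoint $0.5+0.005\cdot2^{-j}$ and length $c_*2^{-j}/n_j$, where $c_*\le10^{-3}$ is a small absolute constant. These intervals are disjoint and lie in $I_*$.

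Divide $I$ into $m$ equal cells. In each cell choose an open subinterval whose relative length is the value of $\psi_I$ at the left end of the cell. Let $E_m$ be their union. Then $\mathbf 1_{E_m}\to\psi_I$ weak-$*$ in $L^\infty$. Define a function $\varphi_m$, vanishing off $E_m$, as follows.

- In case (i), it has one symmetric tooth with slopes $\pm2$ on each subinterval.
- In case (ii), it is smooth and positive on $E_m$, with derivatives of orders $0,\dots,j+1$ bounded by $2^{-j}/(10m)$.

In both cases $\varphi_m\to0$ uniformly. On $I$, the weight $\bar w$ of $P(g_j+\varphi_m,q_0)$ converges weak-$*$ to $(1+a\psi_I)\sqrt{1+W'^2}$. Here $a=1$ in case (ii), while in case (i)
$$a=\frac{\sqrt{1+(W'+2)^2}+\sqrt{1+(W'-2)^2}}{2\sqrt{1+W'^2}}-1.$$
In both cases $a$ is smooth, $1\le a\le3/2$, and $|a'|$ is bounded by an absolute constant. Put $q^*=q_0+a\psi_I$. For every realization of $W$,
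$$P(g_j+\varphi_m,q_0)\longrightarrow P(g_j,q^*)\quad\text{weakly as }m\to\infty.\tag{A.12}$$

At a point of $I$ where $q^*=3Z/2$, we have $\psi_I\in[1/3,0.65]$, and so $|\psi_I'|\ge c/|I|$. For small $c_*$, the derivative of $q^*$ is nonzero there. It is also nonzero at the corresponding points of $I_0$. The support is a single smooth curve above $I_0$ and above $I$, so $P(g_j,q^*)$ satisfies (T). Since $\max_Iq^*\ge2$, its level set and the boundary of that set both contain points above $I$.

By the assumed consistency and dominated convergence, there is $n_{j+1}>n_j$ with
$$\int\chi_{n_{j+1}}\,d\Pi_{n_{j+1}}(g_j,q^*)\ge0.9.$$
By (A.12) and dominated convergence, the corresponding mixtures converge weakly. Step 2 then lets us choose $m$ so that $g_{j+1}=g_j+\varphi_m$ satisfies
$$\int\chi_{n_{j+1}}\,d\Pi_{n_{j+1}}(g_{j+1},q_0)\ge0.8.\tag{A.13}$$

*Step 4: the limit.* Let $g=\lim_jg_j$. In case (i) it is $2$-Lipschitz. In case (ii) the series of increments converges in every $\mathcal C^r$ norm, so $g$ is smooth, and $|g'|\le1/10$.

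The laws $P(g,q_0)$ and $P(g_j,q_0)$ have the same conditional distribution given $U\notin\bigcup_{i>j}I_i$. Each gives the complementary event probability at most $3\sum_{i>j}|I_i|\le0.006/n_j$. Their $n_j$-fold products thus differ by at most $0.006$ in total variation. By (A.13),
$$\int\chi_{n_j}\,d\Pi_{n_j}(g,q_0)\ge0.7\qquad\text{for all }j\ge1.$$

On the other hand, for every $W$ the law $P(g,q_0)$ is among those in the statement. Its level set and the boundary of that set are nonempty and lie above $I_0$. Consistency and dominated convergence give $\int\chi_n\,d\Pi_n(g,q_0)\to0$, a contradiction. ∎
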